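\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\BR}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\Liy}{L^2(I;Y)}
\newcommand{\Pad}{\mathbb{P}_{\mathcal{U}_{ad}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\step}[2]{\medskip\noindent\underline{\textit{Step #1}: (#2).}}

\begin{document}

\title{A Direct Proof of the Differentiability of the Value Function near the Origin of $H^1(\Omega)$ for Semilinear Parabolic Stabilization Problems under Control Constraints}
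\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A short proof is given for the results of Kunisch and Priyasad on the value function of semilinear parabolic stabilization problems with a norm constraint on the control. The linearization is assumed to be stabilizable, and the nonlinearity to be a $C^2$ substitution operator. For small initial data in $H^1(\Omega)$ the value function is shown to be of class $C^2$, to have an $H^1(\Omega)$-valued gradient, and to solve the Hamilton-Jacobi-Bellman equation classically. It agrees with the local value function of every local solution whose cost is below a fixed threshold. This includes all local solutions to which the original proof applies.
\end{abstract}

\section{Introduction.}

The regularity of the value function is studied for infinite horizon optimal control of a semilinear parabolic equation, with initial data in $H^1(\Omega)$ and a bound on the norm of the control at each instant. For small data, Kunisch and Priyasad \cite{KP1} showed that local value functions are of class $C^1$, that their derivative is represented by a continuous $H^1(\Omega)$-valued function, and that they satisfy the Hamilton-Jacobi-Bellman (HJB) equation. Their argument passes through existence by weak compactness, a regular point condition, successive improvements of the regularity of the adjoint state, a second order condition, and the stability theory of generalized equations \cite{Don}. The purpose of this paper is to give a proof which needs none of these steps.

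We reverse the usual order: the optimality system is solved first, and optimality is checked afterwards. The system is written without the constraint, with the state and the adjoint state both in the space of strong solutions. Its linearization at the origin is inverted by one application of the Riesz theorem, and the inverse function theorem then provides a $C^1$ family of solutions. The resulting controls are uniformly small, so that the constraint is satisfied, and in fact is never active. A single identity for the cost, \eqref{eq:id} below, shows that these controls are optimal and also gives the derivative of the value function. The HJB equation follows by integrating the time derivative of the Hamiltonian.

The shorter proof also gives more. Near the origin the global value function itself is of class $C^2$. Moreover, three of the five assumptions in \cite{KP1} are not needed: the weak continuity of the nonlinearity (A3), the additional mapping property of its derivative (A4), and the continuity in time (A5) which was required for the HJB equation.

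The results are local in two respects. The initial datum has to be small, and local solutions are treated only if their cost is below a threshold which does not depend on the datum. The second restriction is absent from the wording of the theorems in \cite{KP1}, but a stronger one is used throughout their proof, see Remark \ref{rmk:scope}.

Turning to earlier work, the closest is that of Breiten, Kunisch and Pfeiffer \cite{BKP1,BKP2} on unconstrained bilinear and Navier-Stokes problems. The idea of applying the inverse function theorem to the optimality system on the half line is taken from there, and in finite dimensions the construction of the optimal feedback from the Hamiltonian system goes back to Lukes \cite{Luk}. In \cite{BKP2} this step is preceded by an existence proof through compactness, a multiplier theorem, and a regularity analysis of the multiplier, all of which are avoided here. The variational problem for the adjoint variable in Lemma \ref{lem:lin} is borrowed from the approach of Fursikov and Imanuvilov to null controllability \cite{FI}, with stabilizability in place of a Carleman estimate. Identity \eqref{eq:id} is the computation behind sufficiency theorems of Mangasarian type \cite{Man}, and conservation of the Hamiltonian is classical. Inactivity of the constraint for large times is already exploited in \cite{KP1}. Initial data in $L^2(\Omega)$ are treated in \cite{KP2}, and tracking problems under a second order sufficient condition in \cite{CKT}.

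In Section \ref{sec:main} the problem and the two theorems are stated. The optimality system is solved in Section \ref{sec:os}, and its solution is shown to be optimal in Section \ref{sec:opt}. Section \ref{sec:hjb} completes the proofs, and Section \ref{sec:app} lists admissible nonlinearities.

\section{The value function for optimal stabilization}\label{sec:main}

\subsection{Problem formulation}

Let $\Omega\subset\BR^d$ be a bounded domain with $C^{1,1}$ boundary, and set $I=(0,\infty)$, $Y=L^2(\Omega)$ and $V=H^1(\Omega)$, so that $V\subset Y\subset V'$. Everything below holds equally for $V=H^1_0(\Omega)$. Let $\calU$ be a Hilbert space, $B\in\calL(\calU,Y)$, and $\alpha,\eta>0$. We write $\Pad$ for the projection onto $\calU_{ad}=\{v\in\calU:\norm{v}_\calU\le\eta\}$, and put
\[
U=L^2(I;\calU),\qquad U_{ad}=\{u\in U: u(t)\in\calU_{ad}\text{ for a.e. }t\}.
\]
Norms and inner products without a subscript are those of $\Liy$. The problem is
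\begin{equation}\tag{$P$}\label{P}
\V(y_0)=\inf_{(y,u)\in W\times U_{ad}} J(y,u),\qquad J(y,u)=\frac12\norm{y}^2+\frac\alpha2\norm{u}_U^2,
\end{equation}
subject to $y(0)=y_0\in V$ and
\begin{equation}\label{eq:state}
y_t=Ay+F(y)+Bu\quad\text{in }\Liy .
\end{equation}
Here $F(y)(t,x)=\ff(y(t,x))$ is the substitution operator of a measurable function $\ff:\BR\to\BR$. The operator $A$ and the space $W$ are defined in the next subsection.

A \emph{trajectory} is a pair $(y,u)\in W\times U$ which satisfies \eqref{eq:state}. It is \emph{feasible} for $y_0$ if $y(0)=y_0$ and $u\in U_{ad}$. A \emph{local solution} minimizes $J$ among the feasible pairs in one of its neighborhoods in $W\times U$. If it is continued to nearby initial data as a continuous family of local solutions, the cost of this family is a \emph{local value function}, as in \cite[Section 5]{KP1}. One may instead take the infimum of $J$ over the feasible pairs in a fixed neighborhood of the local solution. Our results hold for both definitions.

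\subsection{Notation and assumptions on $A$}

Let $a$ be a continuous bilinear form on $V$ with $a(v,v)+\rho\norm{v}_Y^2\ge\theta\norm{v}_V^2$ for some $\rho\in\BR$, $\theta>0$ and all $v\in V$. Define $A\in\calL(V,V')$ by $\langle Av,w\rangle_{V',V}=-a(v,w)$. On the domain $\calD(A)=\{v\in V:Av\in Y\}$ it generates an analytic semigroup in $Y$. As in \cite{KP1}, we suppose that $\calD(A)=\calD(A^*)$ with equivalent norms. This implies $[\calD(A),Y]_{1/2}=V$, see \cite{Lio}. We set
\[
W=\{y\in L^2(I;\calD(A)):y_t\in\Liy\},\qquad \norm{y}_W^2=\norm{y}^2+\norm{Ay}^2+\norm{y_t}^2 .
\]
The space $C_c^\infty([0,\infty);\calD(A))$ is dense in $W$, and $W$ embeds continuously into the space $C_b(\bar I;V)$ of bounded continuous functions \cite[Chapter 1, Theorems 2.1 and 3.1]{LM}. With
\[
Ly=y_t-Ay,\qquad L^*q=-q_t-A^*q,
\]
integration by parts gives
\begin{equation}\label{eq:green}
(y,L^*q)=(Ly,q)+(y(0),q(0))_Y\qquad\text{for all }y,q\in W.
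\end{equation}
By $B_V(\delta)$ we denote the open ball of radius $\delta$ about $0$ in $V$. The letter $C$ stands for constants which depend only on the data of the problem, and not on $y_0$ or on the small parameters $\varepsilon,\delta$ below.

\subsection{Assumptions for problem \eqref{P}}

\begin{assumption}\label{A1}
There is $K\in\calL(Y,\calU)$ for which $A-BK$ generates an exponentially stable semigroup on $Y$.
\end{assumption}

\begin{assumption}\label{A2}
The map $F:W\to\Liy$ is of class $C^2$, $F''$ is bounded on bounded sets, $F(0)=0$, and $F'(0)=0$.
\end{assumption}

\noindent These are (A1) and (A2) of \cite{KP1}, together with the normalization $F'(0)=0$ made in Remark 2.1 there.

\begin{rmk}\label{rmk:f}
Under \eqref{A2} we may take $\ff\in C^1(\BR)$. Indeed, for $0\ne y\in W$ Taylor's formula reads $F(sy)=\int_0^s(s-\sigma)F''(\sigma y)(y,y)\,d\sigma$. By Fubini's theorem, at almost every point $(t,x)$ it holds for almost every $s\in\BR$. Choosing such a point with $y(t,x)\neq0$, we see that $\ff$ agrees almost everywhere with some $\mathfrak g\in C^1(\BR)$, and $\mathfrak g(0)=0=\ff(0)$. For every $y\in W$ we then have $F(sy)=\mathfrak g(sy)$ for almost every $s$, and $s\to1$ gives $F(y)=\mathfrak g(y)$.

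For $\ff\in C^1(\BR)$ the difference quotients of $F$ converge pointwise. Hence $F'(y)v=\ff'(y)v$, and
\begin{equation}\label{eq:sym}
(F'(y)v,q)=(v,F'(y)q)\qquad\text{for all }y,v,q\in W.
\end{equation}
\end{rmk}

\subsection{Main Theorems}

\begin{thm}\label{thm:diff}
Under \eqref{A1} and \eqref{A2} there exist $\delta,\kappa>0$ with the following properties.
\begin{enumerate}
\item[(i)] For each $y_0\in B_V(\delta)$ problem \eqref{P} has a unique global solution $(y,u)$. It satisfies $J(y,u)<\kappa$ and $\norm{u(t)}_\calU\le\eta/2$ for all $t\ge0$. As a function of $y_0$ with values in $W\times(U\cap C_b(\bar I;\calU))$, it is Lipschitz continuous and of class $C^1$.
\item[(ii)] Each local solution for $y_0\in B_V(\delta)$ with cost at most $\kappa$ is the global solution. It has a local value function, and each of its local value functions coincides with $\V$ near $y_0$.
\item[(iii)] $\V$ is of class $C^2$ on $B_V(\delta)$. There is a map $\nabla\V\in C^1(B_V(\delta);V)$ such that $\V'(y_0)h=(\nabla\V(y_0),h)_Y$ for all $h\in V$.
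\end{enumerate}
\end{thm}

\begin{thm}\label{thm:hjb}
Under \eqref{A1} and \eqref{A2}, and with $\delta$ as above, set $k(y_0)=\Pad\big(-\frac1\alpha B^*\nabla\V(y_0)\big)$. For each $y_0\in B_V(\delta)$ we have $F(y_0):=\ff(y_0)\in V'$ and
\begin{equation}\label{eq:hjb}
\langle Ay_0+F(y_0),\nabla\V(y_0)\rangle_{V',V}+\frac12\norm{y_0}_Y^2+\frac\alpha2\norm{k(y_0)}_\calU^2+\big(B^*\nabla\V(y_0),k(y_0)\big)_\calU=0 .
\end{equation}
The optimal pair obeys the feedback law $u(t)=k(y(t))$ whenever $y(t)\in B_V(\delta)$. For sufficiently small $y_0$ this is the case for all $t\ge0$.
\end{thm}

\begin{rmk}\label{rmk:scope}
Theorems 2.1 and 2.2 of \cite{KP1} are worded for any local solution $(\bar y,\bar u)$ with small $y_0$. Their proof, from Proposition 3.1 of that paper on, applies to this local solution the bound
\begin{equation}\label{eq:KP}
\max\{\norm{\bar y}_W,\norm{\bar u}_U\}\le C\norm{y_0}_V ,
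\end{equation}
which is (3.11) there and is derived only for a global minimizer. Thus \eqref{eq:KP} is a tacit hypothesis of these theorems. It implies $J(\bar y,\bar u)\le\kappa$ for small $y_0$, so that with this hypothesis both are contained in the theorems above. Local minima of large cost, if there are any, are covered neither by the argument in \cite{KP1} nor by ours.
\end{rmk}

\section{Well-posedness of the optimality system}\label{sec:os}

\subsection{The linear system}

We use maximal regularity in the following standard form \cite[Part II, Chapter 1, Section 3]{BPDM}. If $A_s$ has domain $\calD(A)$ and generates an exponentially stable analytic semigroup on $Y$, then $y\mapsto(y_t-A_sy,\,y(0))$ is an isomorphism from $W$ onto $\Liy\times[\calD(A),Y]_{1/2}$. By \eqref{A1} this applies to $A-BK$ and to its adjoint. With $L_K=L+BK$ and $L_K^*=L^*+K^*B^*$ it follows that
\begin{align}
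y\mapsto(L_Ky,y(0))&\quad\text{is an isomorphism from $W$ onto }\Liy\times V,\label{eq:fwd}\\
L_K^*&\quad\text{is an isomorphism from $W$ onto }\Liy.\label{eq:bwd}
\end{align}
To obtain \eqref{eq:bwd}, reverse time on $(0,T)$. This shows that $L_K^*$ is a bijection between the elements of $W$ and of $\Liy$ which vanish for $t\ge T$, with a bound on the inverse independent of $T$. As $T$ varies, these elements are dense in both spaces.

\begin{lemma}\label{lem:lin}
For all $f,g\in\Liy$ and $y_0\in V$ there is exactly one $(y,p)\in W\times W$ with
\begin{equation}\label{eq:lin}
Ly+\tfrac1\alpha BB^*p=f,\qquad L^*p-y=g,\qquad y(0)=y_0 .
\end{equation}
\end{lemma}

\begin{proof}
Any solution satisfies $y=L^*p-g$ and hence, by \eqref{eq:green},
\begin{equation}\label{eq:var}
(L^*p,L^*q)+\tfrac1\alpha(B^*p,B^*q)_U=(f,q)+(g,L^*q)+(y_0,q(0))_Y\qquad\text{for all }q\in W.
\end{equation}
The left side is an equivalent inner product on $W$, since \eqref{eq:bwd} gives $\norm{q}_W\le C(\norm{L^*q}+\norm{B^*q}_U)$. By the Riesz theorem \eqref{eq:var} has exactly one solution $p\in W$. This proves uniqueness.

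For existence take this $p$, and set $y=L^*p-g$ and $h=f-\frac1\alpha BB^*p$, both in $\Liy$. Let $\tilde y\in W$ solve $L_K\tilde y=h+BKy$, $\tilde y(0)=y_0$. By \eqref{eq:green} and \eqref{eq:var},
\[
(\tilde y,L_K^*q)=(h+BKy,q)+(y_0,q(0))_Y=(y,L_K^*q)\qquad\text{for all }q\in W.
\]
As $L_K^*$ is onto, $y=\tilde y$. Thus $y\in W$, $Ly=h$ and $y(0)=y_0$.
\end{proof}

\subsection{The nonlinear system}

The formal optimality system of \eqref{P} without the control constraint is
\begin{equation}\label{eq:os}
Ly=F(y)-\tfrac1\alpha BB^*p,\qquad L^*p=F'(y)p+y,\qquad y(0)=y_0 .
\end{equation}
The sign of $p$ is opposite to that in \cite{KP1}. With a solution of \eqref{eq:os} we always associate the control $u=-\frac1\alpha B^*p$, so that $(y,u)$ is a trajectory.

\begin{prop}\label{prop:os}
There exist $\delta_0,r_0>0$ such that for each $y_0\in B_V(\delta_0)$ system \eqref{eq:os} has exactly one solution with $\norm{(y,p)}_{W\times W}<r_0$. The map
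\[
B_V(\delta_0)\ni y_0\mapsto(y,u,p)\in W\times(U\cap C_b(\bar I;\calU))\times W
\]
is Lipschitz continuous, of class $C^1$, and vanishes at $0$.
\end{prop}

\begin{proof}
By \eqref{A2} the map
\[
\Phi(y,p)=\big(Ly-F(y)+\tfrac1\alpha BB^*p,\ L^*p-F'(y)p-y,\ y(0)\big)
\]
is of class $C^1$ from $W\times W$ to $\Liy\times\Liy\times V$, and $\Phi(0,0)=0$. Its derivative at the origin is the operator in \eqref{eq:lin}, which is bijective. Apply the inverse function theorem and set $(y,p)=\Phi^{-1}(0,0,y_0)$. The control is a bounded linear function of $p$.
\end{proof}

\section{Optimality and uniqueness}\label{sec:opt}

\subsection{Comparison of two trajectories}

We abbreviate $R(y,z)=F(z)-F(y)-F'(y)(z-y)$.

\begin{lemma}\label{lem:id}
If $(y,p)\in W\times W$ solves \eqref{eq:os}, then every trajectory $(z,w)$ satisfies
\begin{equation}\label{eq:id}
J(z,w)-J(y,u)=(p(0),z(0)-y_0)_Y+J(z-y,w-u)+(p,R(y,z)).
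\end{equation}
\end{lemma}

\begin{proof}
Expanding the squares and using \eqref{eq:os}, \eqref{eq:green} and \eqref{eq:sym}, we find
\begin{align*}
J(z,w)-J(y,u)&-J(z-y,w-u)=(y,z-y)+\alpha(u,w-u)_U\\
&=(L^*p-F'(y)p,\,z-y)-(p,B(w-u))\\
&=(p(0),z(0)-y_0)_Y+\big(p,\,L(z-y)-B(w-u)-F'(y)(z-y)\big).
\end{align*}
By \eqref{eq:state}, $L(z-y)-B(w-u)=F(z)-F(y)$.
\end{proof}

By \eqref{eq:fwd} there is $M$ with $\norm{z}_W\le M(\norm{L_Kz}+\norm{z(0)}_V)$ for all $z\in W$. By \eqref{A2} we can fix $r>0$ such that
\begin{equation}\label{eq:r}
\norm{F'(z)}_{\calL(W,\Liy)}\le\frac1{2M},\qquad\norm{R(y,z)}\le C\norm{z-y}_W^2\qquad\text{if }\norm{y}_W,\norm{z}_W\le r.
\end{equation}
In particular $F$ has Lipschitz constant $\frac1{2M}$ on this ball. We call a trajectory $(z,w)$ \emph{$\varepsilon$-small} if $\norm{z(0)}_V\le\varepsilon$ and $J(z,w)\le\varepsilon^2$.

\begin{lemma}\label{lem:apriori}
There exists $\varepsilon_0>0$ such that any two $\varepsilon_0$-small trajectories $(z,w)$, $(y,u)$ satisfy $\norm{z}_W,\norm{y}_W<r$ and
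\begin{equation}\label{eq:apriori}
\norm{z-y}_W^2\le C\big(\norm{z(0)-y(0)}_V^2+J(z-y,w-u)\big).
\end{equation}
\end{lemma}

\begin{proof}
The state equation reads $L_Kz=F(z)+B(w+Kz)$. Choose $\varepsilon_0$ so that $\varepsilon_0$-smallness implies $M(\norm{z(0)}_V+\norm{B(w+Kz)})<r/2$. For $T\in[0,\infty]$ let $\zeta_T\in W$ solve
\[
L_K\zeta_T=\mathbf 1_{(0,T)}F(z)+B(w+Kz),\qquad\zeta_T(0)=z(0).
\]
Then $\zeta_T=z$ on $(0,T)$, and so $\norm{\mathbf 1_{(0,T)}F(z)}\le\norm{F(\zeta_T)}$. The function $T\mapsto\norm{\zeta_T}_W$ is continuous on $[0,\infty]$ and less than $r/2$ at $T=0$. It never equals $r$, for otherwise $r<M\norm{F(\zeta_T)}+r/2\le r$. Hence $\norm{z}_W=\norm{\zeta_\infty}_W<r$, and likewise $\norm{y}_W<r$. Subtracting the two state equations now gives
\[
\norm{z-y}_W\le\tfrac12\norm{z-y}_W+M\norm{B(w-u)+BK(z-y)}+M\norm{z(0)-y(0)}_V,
\]
which implies \eqref{eq:apriori}.
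\end{proof}

\subsection{Global and local solutions}

\begin{prop}\label{prop:opt}
Let $\varepsilon\in(0,\varepsilon_0]$ be sufficiently small and set $\kappa=\varepsilon^2$. Choose $0<\delta\le\min\{\delta_0,\varepsilon\}$ so that for all $y_0\in B_V(\delta)$ the triple $(y,u,p)$ of Proposition \ref{prop:os} satisfies
\begin{equation}\label{eq:delta}
J(y,u)<\kappa,\qquad\norm{p}\le\varepsilon,\qquad\sup_{t\ge0}\norm{u(t)}_\calU\le\eta/2 .
\end{equation}
Then for these $y_0$ the pair $(y,u)$ is the unique global solution of \eqref{P}, and the only local solution with cost at most $\kappa$.
\end{prop}

\begin{proof}
By \eqref{eq:delta} the pair $(y,u)$ is feasible for $y_0$. It suffices to compare it with feasible pairs $(z,w)$ for which $J(z,w)\le\kappa$. Both trajectories are then $\varepsilon$-small. Setting $D=J(z-y,w-u)$, we have $D\le4\varepsilon^2$, and by \eqref{eq:r} and \eqref{eq:apriori}
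\begin{equation}\label{eq:RD}
\norm{R(y,z)}+\norm{R(z,y)}\le CD.
\end{equation}

\step{1}{Global optimality} Identity \eqref{eq:id} gives $J(z,w)-J(y,u)\ge(1-C\varepsilon)D$. If $C\varepsilon<1$, this is positive unless $(z,w)=(y,u)$.

\step{2}{Local solutions} Let $(z,w)$ be a local solution. We move it towards $(y,u)$ along a feasible curve. The map $\Psi(\zeta)=(L_K\zeta-F(\zeta),\zeta(0))$ from $W$ to $\Liy\times V$ satisfies
\[
\Psi(z)=(B(w+Kz),y_0),\qquad\Psi(y)=(B(u+Ky),y_0).
\]
By \eqref{eq:fwd} and \eqref{eq:r}, $\Psi'(z)$ has an inverse of norm at most $2M$. For $s$ near $0$ the inverse function theorem therefore provides a $C^1$ curve $z^s$ with $z^0=z$ and $\Psi(z^s)=(1-s)\Psi(z)+s\Psi(y)$. For $s>0$ define $e^s$ and $w^s$ by
\[
z^s=(1-s)z+s(y+e^s),\qquad w^s=(1-s)w+s(u-Ke^s).
\]
Then $\Psi(z^s)=(B(w^s+Kz^s),y_0)$, which says that $(z^s,w^s)$ is a trajectory starting at $y_0$. As $s\to0$, $e^s$ converges in $W$ to the solution $e$ of
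\[
\Psi'(z)e=\Psi(y)-\Psi(z)-\Psi'(z)(y-z)=(-R(z,y),0).
\]
By \eqref{eq:RD}, $\norm{e}_W\le CD\le 4C\varepsilon^2$, so that $\sup_t\norm{Ke(t)}_\calU<\eta/2$ if $\varepsilon$ is small. Consequently, for small $s>0$ we have $u-Ke^s\in U_{ad}$, and $w^s\in U_{ad}$ by convexity. Local optimality now yields
\begin{align*}
0\le\lim_{s\downarrow0}\frac{J(z^s,w^s)-J(z,w)}{s}&=(z,y-z+e)+\alpha(w,u-w-Ke)_U\\
&=J(y,u)-J(z,w)-D+(z,e)-\alpha(w,Ke)_U\le-(1-C\varepsilon)D,
\end{align*}
where we used Step 1 and $\norm{z}+\norm{w}_U\le C\varepsilon$. If $C\varepsilon<1$, then $D=0$, that is, $(z,w)=(y,u)$.
\end{proof}

\section{Differentiability of the value function and HJB equation}\label{sec:hjb}

From now on $\delta$ and $\kappa$ are as in Proposition \ref{prop:opt}, and $(y,u,p)$ is the triple which belongs to $y_0\in B_V(\delta)$.

\begin{proof}[Proof of Theorem \ref{thm:diff}]
Assertion (i) and the first sentence of (ii) are contained in Propositions \ref{prop:os} and \ref{prop:opt}. The global solutions form a continuous family through $(y,u)$. Any other continuous family of local solutions through $(y,u)$ has cost below $\kappa$ near $y_0$, and so agrees with it there. Also, every neighborhood of $(y,u)$ contains the global solutions for all data near $y_0$. This proves (ii) for both definitions of a local value function.

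For (iii), let $(\hat y,\hat u)$ be the global solution for $\hat y_0\in B_V(\delta)$. By \eqref{eq:id}, \eqref{eq:r} and the Lipschitz continuity in (i),
\[
\big|\V(\hat y_0)-\V(y_0)-(p(0),\hat y_0-y_0)_Y\big|\le J(\hat y-y,\hat u-u)+\norm{p}\,\norm{R(y,\hat y)}\le C\norm{\hat y_0-y_0}_V^2 .
\]
Thus $\V$ is Fr\'echet differentiable, with
\begin{equation}\label{eq:grad}
\nabla\V(y_0)=p(0).
\end{equation}
The map $y_0\mapsto p\in W$ is of class $C^1$, and $p\mapsto p(0)$ belongs to $\calL(W,V)$. Hence $\nabla\V\in C^1(B_V(\delta);V)$, and $\V$ is of class $C^2$.
\end{proof}

For the HJB equation we need a product rule.

\begin{lemma}\label{lem:prod}
For all $z,q\in W$ we have $F(z(0))\in V'$ and
\[
(Az+F(z),q_t)+(A^*q+F'(z)q,z_t)=-\langle Az(0)+F(z(0)),q(0)\rangle_{V',V}.
\]
\end{lemma}

\begin{proof}
For the terms containing $A$, integrate $\frac{d}{dt}(Az,q)_Y$ when $z,q\in C_c^\infty([0,\infty);\calD(A))$ and use density. For the others, note that $z(\cdot,x)$ and $q(\cdot,x)$ belong to $H^1(I)$ for almost every $x\in\Omega$. Since $\ff\in C^1(\BR)$ by Remark \ref{rmk:f},
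\[
-\ff(z(0))\,q(0)=\int_0^\infty\big(\ff(z)\,q_t+\ff'(z)q\,z_t\big)\,dt\qquad\text{a.e. in }\Omega .
\]
The norm of the integrand in $L^1(I\times\Omega)$ is at most $\norm{F(z)}\norm{q_t}+\norm{F'(z)q}\norm{z_t}\le c(z)\norm{q}_W$. By \eqref{eq:fwd} each $v\in V$ equals $q(0)$ for some $q$ with $\norm{q}_W\le M\norm{v}_V$. Hence $v\mapsto\int_\Omega\ff(z(0))v\,dx$ belongs to $V'$, and integration over $\Omega$ gives the formula.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hjb}]
Test the first equation in \eqref{eq:os} with $p_t$ and the second with $y_t$, and add. The terms $(y_t,p_t)$ cancel, and Lemma \ref{lem:prod} gives
\begin{align*}
0&=(Ay+F(y),p_t)+(A^*p+F'(y)p,y_t)+(y,y_t)-\tfrac1\alpha(B^*p,B^*p_t)_U\\
&=-\langle Ay_0+F(y_0),p(0)\rangle_{V',V}-\tfrac12\norm{y_0}_Y^2+\tfrac1{2\alpha}\norm{B^*p(0)}_\calU^2 .
\end{align*}
By \eqref{eq:delta} and \eqref{eq:grad} we have $k(y_0)=-\frac1\alpha B^*p(0)$. The last two terms in \eqref{eq:hjb} therefore add up to $-\frac1{2\alpha}\norm{B^*p(0)}_\calU^2$, and \eqref{eq:hjb} follows.

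For $t\ge0$ the shifted pair $(y,p)(t+\cdot)$ solves \eqref{eq:os} with initial datum $y(t)$, and its norm in $W\times W$ is less than $r_0$. If $y(t)\in B_V(\delta)$, then the uniqueness in Proposition \ref{prop:os} and \eqref{eq:grad} give $p(t)=\nabla\V(y(t))$, that is, $u(t)=k(y(t))$. The last assertion follows from $\sup_t\norm{y(t)}_V\le C\norm{y_0}_V$.
\end{proof}

\section{Applications}\label{sec:app}

We take the linear part of $\ff$ to be included in $A$, so that $\ff(0)=\ff'(0)=0$, and suppose that \eqref{A1} holds. Only \eqref{A2} remains to be checked. If $V$ embeds into $L^{2m}(\Omega)$, then H\"older's inequality gives
\begin{equation}\label{eq:multi}
\norm{y_1\cdots y_j}\le C\norm{y_1}_{L^2(I;V)}\prod_{i=2}^j\norm{y_i}_{C_b(\bar I;V)}\le C\prod_{i=1}^j\norm{y_i}_W\qquad\text{for }2\le j\le m.
\end{equation}

\subsection{Polynomial nonlinearities}

By \eqref{eq:multi}, a polynomial $\ff$ of degree at most $m$ defines a continuous polynomial map from $W$ to $\Liy$, and \eqref{A2} holds. Any degree is allowed for $d\le2$. For $d=3$ cubic polynomials are allowed, which includes the Schl\"ogl model.

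\subsection{Nonlinearities with Lipschitz continuous second derivative}

Let $d\le3$ and let $\ff''$ be globally Lipschitz continuous. Then $|\ff''(y)|\le C(1+|y|)$, and
\[
|\ff(y+h)-\ff(y)-\ff'(y)h|\le C(1+|y|+|h|)h^2,\qquad|\ff'(y+h)-\ff'(y)-\ff''(y)h|\le Ch^2 .
\]
Together with \eqref{eq:multi} for $m=3$, these bounds show that $F$ is twice differentiable, and that $F''(y)(v_1,v_2)=\ff''(y)v_1v_2$ is Lipschitz continuous in $y\in W$. Thus \eqref{A2} holds.

\end{document}
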